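\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\nor}{\mathrm{normalize}}

\title{Autoencoders Learn Linear Models by Power Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the descent theorem of Nguyen, Wong and Hegde for weight-sharing autoencoders. Their theorem covers three models: (i) Gaussian mixtures, (ii) sparse coding, and (iii) non-negative sparse coding. In all three, a normalized gradient step is, up to a small error, a step of the shifted power method on a nearly rank-one matrix. The bias changes only the shift. One argument therefore handles every model and both activations, and it includes the noise. We also show that the error term printed for model (iii) is false. We prove the sharp replacement for the original gradient, and we recover the printed bound with a centered gradient whenever the coefficients have positive variance. Without positive variance, no update rule can guarantee it.
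\end{abstract}

\section{Introduction}

\subsection{Motivation}

When does training an autoencoder recover the parameters that generated its data? Nguyen, Wong and Hegde~\cite{NWH} study this question for samples $y=Ax^*+\eta$, where $A\in\R^{n\times m}$, the code $x^*$ is $k$-sparse, and $\eta$ is noise. Their main result \cite[Theorem~4]{NWH} asserts that, for weights $W^s$ near $A$, there is an approximate gradient $g^s$ such that $W^{s+1}=\nor(W^s-\zeta g^s)$ satisfies
\begin{equation}\label{eq:goal}
\norm{W^{s+1}-A}_F^2\le(1-\tau)\norm{W^s-A}_F^2+\mathrm{err},
\end{equation}
with $\zeta=\Theta(m/k)$ and $\tau\in(1/2,1)$. The stated errors for the three models are $O(mn^{-O(1)})$, $O(mk^2/n^2)$ and $O(k^3/m)$. Their proof expands the expected gradient term by term, once for each model. Our aim is to remove these expansions.

\subsection{Our contributions}

Let $g$ denote the gradient analyzed in~\cite{NWH}. We obtain~\eqref{eq:goal} as follows.
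\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For Gaussian mixtures, $g$ gives the error $mn^{-\omega(1)}$.
\item For sparse coding, $g$ gives the stated error whenever the encoder finds the support with high probability. The original proof relies on that property too, but it fails in part of the stated parameter range. The single-neuron part $h$ of $g$ gives the stated error on the \emph{whole} range.
\item For non-negative sparse coding, the statement cannot be proved as printed: it is false for every update rule. We prove the error $O(k^2)$ for $g$, which is sharp. If the nonzero coefficients have positive variance, a centered version of $h$ gives $O(k^2/m)$, which implies the printed bound.
\end{enumerate}
Two smaller corrections are needed for $g$. The ReLU bias must clear the interference by a margin, and $\tau>1/2$ requires rescaling the columns of the gradient if the atoms have very unequal frequencies. Section~\ref{sec:examples} gives the counterexamples. They play no part in the proof.

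\subsection{Techniques}

We split the gradient at neuron $i$ into the gradient that neuron would have on its own and a cross-talk term. The first part is exactly a multiple of $W_i$ minus $M_iW_i$, where $M_i$ is the second moment of the samples on which the neuron fires. Up to scale and a multiple of the identity, $M_i$ is close to $A_iA_i^T$. The cross-talk is small by Cauchy--Schwarz. The updated column is therefore nearly proportional to a \emph{convex combination of $W_i$ and $A_i$}, which gives the contraction.

The bias affects only the weights in this combination, so we need no induction on it. In particular, a constant ReLU bias works, a case that the analysis in~\cite{NWH} did not reach.

\subsection{Comparison with prior work}

The proof in~\cite{NWH} establishes a correlation inequality for each model and then applies the descent framework of Arora, Ge, Ma and Moitra~\cite{AGMM}. It takes support recovery for signed codes from~\cite{AGMM}, and a long gradient expansion and its remainder bound from Rangamani et al.~\cite{Ran}. It omits the noise from the descent calculation in both sparse models. The group-sparse extension~\cite{Theo} follows the same route, and we know of no other proof. Our proof uses none of these results, and it needs no assumption on triples of support indices.

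Its ingredients have a history. The single-neuron update is a gated form of Oja's rule~\cite{Oja}, whose links to the power method and to reconstruction losses are classical~\cite{Xu,KJ}. Recovering an atom as the top singular vector of the samples that contain it appears in~\cite{AAN,AGM}. Schnass~\cite{Sch} proves contraction directly for normalized thresholding iterations, and Chen et al.~\cite{Chen} analyze a different autoencoder algorithm one neuron at a time. Our encoding stage follows~\cite{NWH,AGMM}, with one added estimate for the range in which support recovery fails.

\section{Preliminaries}

\paragraph{Notation}
We write $W_i$ for a column of $W$, $W_S$ for a set of columns, and $\one_S$ for the indicator vector of $S$. Norms are Euclidean or spectral unless marked, and $O(\eps)$ may denote a vector or matrix of that norm. The dimension $n$ is large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$, and an event holds with high probability (w.h.p.) if its complement has negligible probability. All our random variables have moments of each fixed order bounded by a polynomial in $n$. By Cauchy--Schwarz, two of them that agree w.h.p.\ have expectations that differ negligibly.

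\subsection{Two-Layer Autoencoders}

The weight matrix $W\in\R^{n\times m}$ has unit columns. The network computes the code $x=\sigma(W^Ty+b)$ and incurs the loss $\frac12\norm{y-Wx}^2$. The activation is either the threshold $\sigma(z)=z\one_{|z|\ge a_1/2}$ with $b=0$, or the ReLU $\sigma(z)=\max(z,0)$ with $b\le0$. In both cases
\begin{equation}\label{eq:act}
x_i=(W_i^Ty+b_i)\one_{x_i\ne0}\qquad\text{and}\qquad |x_i|\le|W_i^Ty|.
\end{equation}
As in~\cite{NWH}, we work with infinitely many samples. Their approximate gradient is
\[
g_i=-\E\bigl[\one_{x_i\ne0}\,(x_iI+yW_i^T)(y-Wx)\bigr].
\]
The map $\nor$ scales each column to unit length, and sends a zero column to any unit vector.

\subsection{Generative Bilinear Model}

Let $y=Ax^*+\eta$ and $S=\supp(x^*)$. We use the following assumptions from~\cite{NWH}.
\begin{enumerate}[label=A\arabic*.]
\item $|S|\le k$, $p_i=\Prob[i\in S]=\Theta(k/m)$, and $p_{ij}=\Prob[i,j\in S]=O(k^2/m^2)$ for $i\ne j$.
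\item Given $S$, the entries of $x_S^*$ are independent, with mean $\kappa_1$, second moment $\kappa_2$, and magnitude in $[a_1,a_2]$. These four parameters are constants, and $a_1>0$.
\item $\eta\sim\mathcal N(0,\sigma_\eta^2I)$ is independent of $x^*$, and $\sigma_\eta=O(1/\sqrt n)$.
\item $A$ has unit columns, $\norm A=O(1)$, and $|\ip{A_i}{A_j}|\le\mu/\sqrt n$ for $i\ne j$.
\end{enumerate}
To each of the three models we attach a column-wise accuracy $\eps$.

\smallskip\noindent\textbf{Mixture of Gaussians:} $m=O(1)$ and $x^*$ is a standard basis vector, so $k=\kappa_1=\kappa_2=a_1=a_2=1$. Here $\eps$ is a suitable negligible quantity.

\smallskip\noindent\textbf{Sparse coding:} $n\le m=O(n)$, $\kappa_1=0$, $\kappa_2=1$, $a_2=\infty$, and given $S$ the entries are $O(1)$-sub-Gaussian. Here $\eps=k/m$.

\smallskip\noindent\textbf{Non-negative sparse coding:} $n\le m=O(n)$, $x^*\ge0$ and $a_2<\infty$. Here $\eps=k/\sqrt m$.

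\smallskip
After fixing the order and signs of the columns, we call $W$ \emph{$\delta$-close} to $A$ if $\max_i\norm{W_i-A_i}\le\delta$. It is \emph{$(\delta,2)$-near} if also $\norm{W-A}\le2\norm A$. The encoder is \emph{consistent} if $\supp(x)=S$ w.h.p. The next two sections make the following statements precise.

\begin{Theorem}[informal]
If $W$ is close to $A$, neuron $i$ fires essentially when $i\in S$.
\end{Theorem}

\begin{Theorem}[informal]
A normalized gradient step shrinks each $\norm{W_i-A_i}$ by a constant factor, up to an additive $O(\eps)$.
\end{Theorem}

Whenever an index $i$ is fixed, we write $R=S\setminus\{i\}$ and $\E_i=\E[\,\cdot\mid i\in S]$.

\section{Encoding Stage}

\begin{Theorem}[Code consistency]\label{thm:code}
Let $W$ be $\delta$-close to $A$, with $\delta=O(1/\log n)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Mixtures and non-negative codes: Suppose $\mu\le\delta\sqrt n/k$ and
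$\Gamma:=2a_2\delta\sqrt k+\sigma_\eta\log n<a_1/2$.
Use the threshold, or the ReLU with $\Gamma-a_1<b_i\le-\Gamma$ for all $i$. Then the encoder is consistent.
\item Sparse coding: Suppose $\mu\le\sqrt n/\log^2n$, and use the threshold. Let $F_i$ be the event $\one_{x_i\ne0}\ne\one_{i\in S}$. Then $\norm{\E[\one_{F_i}yy^T]}=O(k^2/m^2)$. If moreover $k\mu^2=O(n/\log^2n)$, the encoder is consistent.
\end{enumerate}
\end{Theorem}

The bound on $\Gamma$ is the condition $k=O(1/\delta^2)$ of~\cite{NWH} with its constant made explicit; their proof uses $a_2\delta\sqrt k<a_1/4$. Their printed bias interval ends at $-a_2\delta\sqrt k$, but their proof also needs a margin, and takes $b_i\le-2\delta$ for mixtures. The last condition in (ii) includes the range $k=O(\sqrt n/(\mu\log n))$ assumed in~\cite{AGMM}. We prove (i) now and (ii) in Appendix~\ref{app:code}.

\begin{proof}[Proof of (i)]
Write
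\[
W_i^Ty-x_i^*=\ip{W_i-A_i}{Ax^*}+\sum_{j\in R}\ip{A_i}{A_j}x_j^*+\ip{W_i}{\eta}.
\]
Distinct atoms have inner products of size at most $\delta/k\le1/k$, so $\norm{Ax^*}^2\le a_2^2(2k-1)$. The first two terms thus have total size at most $a_2\delta(\sqrt{2k-1}+1)\le2a_2\delta\sqrt k$. W.h.p.\ the last has size at most $\sigma_\eta\log n$ for all $i$. Then $|W_i^Ty-x_i^*|\le\Gamma$ for all $i$, and either activation fires exactly on $S$.
\end{proof}

\section{Learning Stage}

Fix $i$, and let $v=\sum_{j\ne i}x_jW_j$ be the output of the other neurons. Since $\norm{W_i}=1$,
\[
(x_iI+yW_i^T)(y-x_iW_i)=yy^TW_i-x_i^2W_i .
\]
Hence $g_i=h_i+c_i$ exactly, where
\begin{equation}\label{eq:split}
h_i=\E[x_i^2]\,W_i-M_iW_i,\qquad
M_i=\E[\one_{x_i\ne0}\,yy^T],\qquad
c_i=\E[\one_{x_i\ne0}(x_iI+yW_i^T)v].
\end{equation}
The vector $h_i$ is the approximate gradient of the single-neuron loss $\frac12\norm{y-x_iW_i}^2$, and $c_i$ is the cross-talk. For non-negative codes we also use a centered version of $h_i$:
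\[
\bar h_i=(W_i^T\bar M_iW_i)\,W_i-\bar M_iW_i,\qquad
\bar M_i=\E[\one_{x_i\ne0}\,\bar y\bar y^T],\qquad
\bar y=y-\E[y\mid\supp(x)].
\]
This is the expected gradient of $\frac12\one_{x_i\ne0}\norm{\bar y-W_iW_i^T\bar y}^2$ with the indicator and $\bar y$ held fixed. Like $g$, it is determined by $W$, $b$ and the law of $y$.

\begin{Theorem}[Descent property]\label{thm:descent}
Let $(W,b)$ satisfy the hypotheses of Theorem~\ref{thm:code} for the model at hand; the extra condition on $k\mu^2$ is not assumed. Fix a constant $t\in(0,1]$ and step sizes with $t\le\zeta_ip_i\kappa_2\le1$. Let $W_i^+=\nor(W_i-\zeta_id_i)$, where either
\begin{enumerate}[label=(\alph*)]
\item $d=g$, the encoder is consistent, and $\norm W=O(1)$ (as holds if $W$ is $(\delta,2)$-near to $A$); or
\item $d=h$.
\end{enumerate}
Then, for every $i$,
\begin{equation}\label{eq:col}
\norm{W_i^+-A_i}\le\Bigl(\frac1{1+t}+o(1)\Bigr)\norm{W_i-A_i}+O(\eps).
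\end{equation}
Consequently, for every constant $\tau<1-(1+t)^{-2}$,
\[
\norm{W^+-A}_F^2\le(1-\tau)\norm{W-A}_F^2+
\begin{cases}
mn^{-\omega(1)}&\text{(i) mixture of Gaussians,}\\
O(mk^2/n^2)&\text{(ii) sparse coding,}\\
O(k^2)&\text{(iii) non-negative sparse coding.}
\end{cases}
\]
In model (iii) with $\kappa:=\kappa_2-\kappa_1^2>0$, the choice $d=\bar h$ with $t\le\zeta_ip_i\kappa\le1$ gives~\eqref{eq:col} with $\eps=k/m$, and the error $O(k^2/m)$ in place of $O(k^2)$.
\end{Theorem}

The common rate $\zeta=1/(\kappa_2\max_jp_j)=\Theta(m/k)$ always gives a constant $\tau>0$. It gives $\tau>1/2$ when the $p_i$ are within a factor of two of each other. For general $p_i$, the rates $\zeta_i=1/(\kappa_2p_i)$ give any $\tau<3/4$. This is the update in~\eqref{eq:goal} with $\zeta=m/k$ and each column of the gradient rescaled by a factor $\Theta(1)$. The same holds for $\bar h$, with $\kappa$ in place of $\kappa_2$. The theorem allows any admissible bias, so it covers every step of the schedule $b^{s+1}=b^s/C$ of~\cite{NWH} at which the encoding hypotheses hold.

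The proof has a deterministic step and a moment estimate.

\begin{Lemma}[Power step]\label{lem:power}
Let $w,a$ be unit vectors with $\norm{w-a}=o(1)$. Let $N=\theta aa^T+\nu I+O(\eps)$, where $t\le\theta\le1$ and $0\le\nu=o(1)$. If $0\le q\le w^TNw$ and $\tilde w=(1-q)w+Nw+O(\eps)$, then
\[
\norm{\nor(\tilde w)-a}\le\Bigl(\frac1{1+t}+o(1)\Bigr)\norm{w-a}+O(\eps).
\]
\end{Lemma}

\begin{proof}
The left side is at most $2$, so we may assume that $\eps$ is below a small constant. We have $\tilde w=\alpha w+\beta a+O(\eps)$, with $\alpha=1-q+\nu$ and $\beta=\theta\ip wa\ge t-o(1)$. The bounds on $q$ give $-O(\eps)\le\alpha\le1+o(1)$. Moving a negative $\alpha$ into the error, we may assume $\alpha\ge0$. Then
\begin{equation}\label{eq:convex}
z:=\frac{\tilde w}{\alpha+\beta}=a+\rho(w-a)+O(\eps),\qquad
0\le\rho=\frac{\alpha}{\alpha+\beta}\le\frac1{1+t}+o(1).
\end{equation}
In particular $r:=\norm{z-a}\le1/2$. The identity $r^2=(\norm z-1)^2+\norm z\,\norm{\nor(z)-a}^2$ yields
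\[
\norm{\nor(z)-a}\le r/\sqrt{1-r}\le r+r^2 .
\]
Finally, $r\le\rho\norm{w-a}+O(\eps)$ and $r^2\le o(1)\norm{w-a}+O(\eps)$.
\end{proof}

\begin{Lemma}[Moments]\label{lem:mom}
In the setting of Theorem~\ref{thm:descent}, suppose $\eps\le1$. Then
\[
M_i=p_i\bigl(\kappa_2A_iA_i^T+\sigma_\eta^2I+O(\eps)\bigr),
\]
and in case (a) also $c_i=O(p_i\eps)$. For non-negative codes, $\bar M_i=p_i\bigl(\kappa A_iA_i^T+\sigma_\eta^2I+O(k/m)\bigr)$.
\end{Lemma}

For mixtures the lemma is immediate. W.h.p.\ neuron $i$ fires exactly when $S=\{i\}$, and then $y=A_i+\eta$ and $v=0$. The two sparse models are treated in Appendix~\ref{app:mom}.

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Inequality~\eqref{eq:col} is trivial if $\eps>1$. Otherwise, by~\eqref{eq:split} and Lemma~\ref{lem:mom}, we can apply Lemma~\ref{lem:power} to $\tilde w=W_i-\zeta_id_i$ with
\[
w=W_i,\qquad a=A_i,\qquad N=\zeta_iM_i,\qquad q=\zeta_i\E[x_i^2].
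\]
The condition $q\le w^TNw$ follows from~\eqref{eq:act}. For $\bar h$, take $N=\zeta_i\bar M_i$ and $q=w^TNw$ instead. This proves~\eqref{eq:col}. Square it, using $(X+Y)^2\le(1+\gamma)X^2+(1+1/\gamma)Y^2$ with a small constant $\gamma>0$, and sum over $i$. The additive error is $O(m\eps^2)$, which gives the stated bounds.
\end{proof}

\paragraph{Iterating the step}
Assume that $\eps/\delta$ is below a small constant; otherwise $W^0$ is already $O(\eps)$-close. Then~\eqref{eq:col} preserves $\delta$-closeness. For any sequence of admissible biases, including a constant one,
\[
\max_i\norm{W_i^s-A_i}\le\bigl(\tfrac1{1+t}+o(1)\bigr)^s\delta+O(\eps).
\]
For $h$ and $\bar h$ nothing more is needed. For $g$ we also need $\norm{W^s}=O(1)$, which \cite[Theorem~4]{NWH} assumes through nearness at step $s$. For mixtures it is automatic. For sparse coding with $k/\sqrt m$ below a small constant, nearness is preserved. Indeed, \eqref{eq:convex} and $\norm z=1+o(1)$ give
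\[
W^+-A=(W-A)D+AD'+O(\eps\sqrt m),
\]
where $D,D'$ are diagonal, $\norm D\le\frac1{1+t}+o(1)$ and $\norm{D'}=o(1)$. As $\norm A\ge1$, the right side has norm at most $2\norm A$. In the remaining cases we do not claim that $g$ preserves nearness; for non-negative codes, \cite{NWH} adds a projection for that purpose.

\section{Counterexamples}\label{sec:examples}

These examples explain where our statement differs from the printed one. Each satisfies the printed hypotheses of~\cite{NWH}. In the sparse models, these include $p_{ij}=\Theta(k^2/m^2)$ and $\Prob[i,j,l\in S]=\Theta(k^3/m^3)$.

\paragraph{No rule guarantees the error $O(k^3/m)$.}
Let $m=n$ be even and $k=6$. Let $x^*=\one_S$, where $S$ consists of three uniformly chosen indices from each half of $[m]$. Put
\[
u=(1,\dots,1,-1,\dots,-1)^T/\sqrt m,\qquad A=I,\qquad A'=I-2uu^T .
\]
Both dictionaries are orthogonal matrices. They generate the same data, because $u^Tx^*=0$. The matrix $W=I$ is $(2/\sqrt m,2)$-near to both, and a rule based on the data returns the same $W^+$ for both. The printed bound would give $\norm{W^+-A}_F=o(1)$ and $\norm{W^+-A'}_F\le2\sqrt{1-\tau}+o(1)$. This contradicts $\norm{A-A'}_F=2$, a distance that no reordering of the columns reduces.

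\paragraph{The error $O(k^2)$ is sharp for $g$.}
Take $A=I$, no noise, the threshold, and any coefficient law on $[a_1,a_2]$. Let $S$ be uniform of size $k$, where $k\to\infty$ and $k\le\sqrt m$. With $\one$ the all-ones vector, set
\[
W=\gamma(I+\one\one^T/m),\qquad\gamma=(1+3/m)^{-1/2}.
\]
Then $W$ is $(O(m^{-1/2}),2)$-near to $A$, and $\norm{W-A}_F=O(1)$. Writing $\ell=\one^Ty=\Theta(k)$, we have $x=\gamma(y+\frac\ell m\one_S)$ and
\[
r:=y-Wx=(1-\gamma^2)y-\gamma^2\tfrac\ell m\bigl(\one_S+(1+\tfrac km)\one\bigr).
\]
Each entry of $r$ is $O(k/m)$, as is $W_i^Tr$, while $\one^Tr=-(1+o(1))\ell$. So $g_i=-p_i\E_i[x_ir+yW_i^Tr]$ has norm $O(p_i)$, and $\one^Tg_i$ is positive and of order $p_ik$. For any $\zeta=\Theta(m/k)$, it follows that $\one^TW_i^+\le-\Omega(k)$. Thus $\norm{W_i^+-A_i}=\Omega(k/\sqrt m)$ for all $i$, and $\norm{W^+-A}_F^2=\Omega(k^2)$.

\paragraph{Consistency can fail at $k=\lfloor n/\log n\rfloor$.}
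Take $W=A=[I_n,\ \one/\sqrt n]$, uniform supports, random signs and no noise. When the last atom is absent, its neuron receives a sum of $k$ signs divided by $\sqrt n$. By the standard binomial lower bound, it fires with probability at least $e^{-O(n/k)}=n^{-O(1)}$, which is not negligible. We make no claim about $g$ when consistency fails; Theorem~\ref{thm:descent}(b) covers that range.

\paragraph{The bias needs a margin.}
Take two equally likely Gaussians with $\ip{A_1}{A_2}=\delta=1/\log^2n$ and $\sigma_\eta=1/n$. Let $W=A$ and $b_1=b_2=-\delta$. The first ReLU fires on half the samples of the second component, where the residual is $\delta A_2+O(\norm\eta)$. So $g_1$ equals $-\frac14\delta^2A_2+O(n^{-1/2})$ plus an $O(\delta)$ multiple of $A_1$. One step creates an error $\Theta(\delta^2)$, which is not polynomially small.

\paragraph{Unequal frequencies need rescaling.}
In a noiseless mixture with the threshold, \eqref{eq:split} gives $g_i=p_i(\lambda^2W_i-\lambda A_i)$, where $\lambda=\ip{W_i}{A_i}$. A small error in column $i$ is therefore multiplied by $|1-\zeta p_i|+o(1)$. If $p_1=7p_2$, one of these factors is at least $3/4-o(1)$ for every common $\zeta$. This rules out $\tau>1/2$.

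\paragraph{Conclusions}
Near the ground truth, each neuron of a weight-sharing autoencoder runs a perturbed power method on the samples that activate it. This accounts for the descent property in all three models. Our results concern the infinite-sample limit. In particular, $\bar h$ conditions on the entire firing pattern, and we do not claim that it can be estimated from few samples.

\appendix

\section{Proof of Theorem~\ref{thm:code}(ii)}\label{app:code}

Fix $i$. For $j\ne i$ put $\omega_j=\ip{W_i}{A_j}^2$. Then
\[
\sum_{j\ne i}\omega_j\le\norm A^2,\qquad \omega_j\le\gamma:=(\mu/\sqrt n+\delta)^2=O(1/\log^2n).
\]
Let $U=\sum_{j\in R}\omega_j$ and $Z=W_i^T(A_Rx_R^*+\eta)$. We have $W_i^Ty=\ip{W_i}{A_i}x_i^*+Z$ and $\ip{W_i}{A_i}\ge3/4$, so $F_i$ forces $|Z|>a_1/4$. Given $S$, the variable $Z$ is a sum of independent centered sub-Gaussians. Hence, for a constant $c>0$,
\begin{equation}\label{eq:tail}
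\Prob[F_i\mid S]\le2\exp\bigl(-c/(U+1/n)\bigr).
\end{equation}
If $k\mu^2=O(n/\log^2n)$, then $\sqrt U=\norm{A_R^TW_i}\le\mu\sqrt{k/n}+\delta\norm A=O(1/\log n)$. In that case \eqref{eq:tail} is negligible, and a union bound over $i$ gives consistency.

For general $k$, let $T=\sum_{j\ne l\in R}\omega_j\omega_l\ge U^2-\gamma U$. By A1, $\E T=O(k^2/m^2)$. If $U\le2\gamma$, then \eqref{eq:tail} is negligible. Otherwise $U^2\le2T$, and we use $e^{-c/(2s)}=O(s^2)$ for $s>0$. In both cases $\Prob[F_i\mid S]^{1/2}=O(T+n^{-2})$. For a unit vector $u$, the variable $\ip uy$ is $O(1)$-sub-Gaussian given $S$, since $\norm A=O(1)$. By Cauchy--Schwarz and $m=O(n)$,
\[
\E[\one_{F_i}\ip uy^2]\le\E\Bigl[\Prob[F_i\mid S]^{1/2}\,\E[\ip uy^4\mid S]^{1/2}\Bigr]=O(\E T+n^{-2})=O(k^2/m^2).
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

By Theorem~\ref{thm:code}, $M_i=p_i\E_i[yy^T]+O(p_i\eps)$. In case (a), consistency lets us take
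\[
c_i=p_i\,\E_i\bigl[(W_i^Ty+b_i)v+yW_i^Tv\bigr],\qquad v=W_R(W_R^Ty+b_R),
\]
at negligible cost. For any $B\in\R^{n\times m}$ with $\norm B=O(1)$ and any unit vector $u$, A1 gives
\begin{equation}\label{eq:basic}
\E_i\norm{B_R^Tu}^2=\sum_{j\ne i}\frac{p_{ij}}{p_i}\ip{B_j}{u}^2=O(k/m).
\end{equation}
We apply this with $B=A$ and, only when bounding $c_i$, with $B=W$.

\subsection{General $k$-Sparse Coding}

Put $Q=A_RA_R^T$ and $P=W_RW_R^T$. By~\eqref{eq:basic}, $\E_iQ=O(k/m)$. When $i\in S$,
\[
\E[yy^T\mid S]=A_iA_i^T+\sigma_\eta^2I+Q,
\]
which gives the claim for $M_i$. Since $b=0$, we have $v=Py$. Hence $c_i=p_i(K+K^T)W_i$, where
\[
K=\E_i[Pyy^T]=\E_i[P]\,(A_iA_i^T+\sigma_\eta^2I)+\E_i[PQ].
\]
The first term is $O(k/m)$ by~\eqref{eq:basic}. So is the second, by~\eqref{eq:basic} and Cauchy--Schwarz, because
$|u^TPQu'|\le\norm W\,\norm A\,\norm{W_R^Tu}\,\norm{A_R^Tu'}$ for all unit vectors $u,u'$.\qed

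\subsection{Non-negative $k$-Sparse Coding}

Write $y=y_0+y_1$, where $y_0=x_i^*A_i+\eta$ and $y_1=A_Rx_R^*$. Then $\E_i[y_0y_0^T]=\kappa_2A_iA_i^T+\sigma_\eta^2I$. Both $y_1$ and $v$ have the form $B_Rf$ with $\E[\norm f^2\mid S]=O(k)$. For $v$, this follows from $\E[\norm y^2\mid S]=O(k)$ and $|b_j|\le a_1$. Since $|\ip u{B_Rf}|\le\norm{B_R^Tu}\,\norm f$, estimate~\eqref{eq:basic} gives, for every unit $u$,
\[
\E_i\ip u{y_1}^2=O(k^2/m)=O(\eps^2),\qquad \E_i\ip uv^2=O(\eps^2).
\]
As $\eps\le1$, both $\E_i\ip u{y_0}^2$ and $\E_i\ip uy^2$ are $O(1)$. Cauchy--Schwarz now proves the claims for $M_i$ and $c_i$:
\begin{align*}
u^T\E_i[yy^T-y_0y_0^T]u&=\E_i\bigl[\ip u{y_1}\ip u{y+y_0}\bigr]=O(\eps),\\
\ip u{c_i}/p_i&=\E_i\bigl[(W_i^Ty+b_i)\ip uv+\ip uy\ip{W_i}v\bigr]=O(\eps).
\end{align*}

It remains to estimate $\bar M_i$, for which we do not use $k\le\sqrt m$. The vector $\xi=y-\kappa_1A\one_S$ satisfies $\E[\xi\mid S]=0$ and $\E[\xi\xi^T\mid S]=\kappa A_SA_S^T+\sigma_\eta^2I$. By~\eqref{eq:basic},
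\[
\E_i[\xi\xi^T]=\kappa A_iA_i^T+\sigma_\eta^2I+O(k/m).
\]
By consistency, it suffices to show that $\E\norm{\bar y-\xi}^2$ is negligible. Let $\hat S=\supp(x)$ and $\hat\xi=y-\kappa_1A\one_{\hat S}$. Then $\bar y=\hat\xi-\E[\hat\xi\mid\hat S]$, and $(\hat S,\hat\xi)=(S,\xi)$ w.h.p. For each $J\subseteq[m]$, let $u(J)$ be the unit vector along $\E[\hat\xi\mid\hat S=J]$, or any unit vector if that direction is undefined. Then
\[
\E\bigl\lVert\E[\hat\xi\mid\hat S]\bigr\rVert=\E\ip{u(\hat S)}{\hat\xi},
\]
which differs negligibly from $\E\ip{u(S)}{\xi}=0$. So $X=\norm{\bar y-\xi}$ has negligible mean, and $\E X^2\le(\E X\cdot\E X^3)^{1/2}$ is negligible too.\qed

\end{document}
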